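# Metric-Fair Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric-fair linear scores are found by convex programming, and rounding them afterwards to a sparse, unit-norm or integer vector can destroy fairness. We ask whether rounding can be done fairly, and show that it can, for all target classes at once. Under Gaussian data and any metric, the perfectly fair scores in the unit ball are covered by $\mathrm{poly}(1/\alpha)\log(1/\gamma)$ Euclidean balls that contain only $\alpha$-approximately fair scores. Here $\gamma$ is an additive precision, and the count does not depend on the dimension. The cover is computable in polynomial time. Hence every class that contains a perfectly fair score and has an efficient nearest-point map can be rounded to fairly, and sparse halfspaces can be learned properly and fairly with no extra labels. The results extend to distributions with a Gaussian component. Lower bounds show that this component cannot be dropped, and that statistical queries on independently sampled pairs do not suffice.

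## 1. Introduction

Individual fairness requires similar people to receive similar scores (Dwork et al., 2012). For a linear score, each pair of people contributes two linear inequalities, which makes learning tractable over convex classes (Yona & Rothblum, 2018). Many useful classes are not convex. A score may have to use few attributes, have integer weights, or be reported on a fixed scale.

This difficulty appears in the metric-fair active learner of Shen, Cui & Wang (2022). Each of its phases solves a convex program, then hard-thresholds and normalizes the solution. The authors could not establish fairness for the thresholded vector, so their algorithm for sparse halfspaces returns a vector that need not be sparse.

Thresholding can indeed fail. Take Gaussian data in $\mathbb R^3$, let $v$ be the unit vector proportional to $(1,2\xi,\xi)$, and use the metric $\max\{|e_1\cdot(x-x')|,|v\cdot(x-x')|\}$. Both $e_1$ and $v$ are perfectly fair, and $v\to e_1$ as $\xi\to0$. Yet a first-order expansion shows that keeping the top two coordinates of $v$ and normalizing violates a fraction of pairs tending to $1/4$. Being close to a sparse fair target is therefore not enough.

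We ask a more general question. *Is there a short list of points, independent of the target class, such that rounding one of them always gives a fair score?* We show that there is, and that it can be found efficiently.

### 1.1. Formal setup

Let $D$ be a distribution on $\mathbb R^d\times\{-1,1\}$ with marginal $D_X$, and let $\mathrm{err}_D(w):=\Pr(\mathrm{sign}(w\cdot x)\ne y)$. We write $\mathcal H_t$ for the set of $t$-sparse unit vectors and $\mathcal B(c,r)$ for a closed Euclidean ball. The similarity metric is a Borel pseudometric $\zeta:\mathbb R^d\times\mathbb R^d\to[0,\infty)$. Our upper bounds do not use the triangle inequality.

**Definition 1** (Approximate metric-fairness; Yona & Rothblum, 2018). For independent $x,x'\sim D_X$, let
$$f_\zeta(w;\gamma):=\Pr\big(|w\cdot x-w\cdot x'|>\zeta(x,x')+\gamma\big).$$
A vector $w$ is *$(\alpha,\gamma)$-fair* if $f_\zeta(w;\gamma)\le\alpha$. A ball is $(\alpha,\gamma)$-fair if all its points are. We write $\mathcal F_\beta$ for the set of $(\beta,0)$-fair vectors, and call the members of $\mathcal F_0$ *perfectly fair*.

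The norm of $w$ matters, since shrinking $w$ improves fairness without changing its predictions. Shen et al. (2022) take $\zeta\le1$. We drop this restriction because a unit vector has $\mathbb E(w\cdot(x-x'))^2=2$ under an isotropic marginal, so none is perfectly fair when $\zeta\le 1$.

**Assumption 1.** An instance has the form $x=\mu+\sigma g$, where $\sigma\in(0,1]$ and $g\sim N(0,I_d)$ is independent of the random vector $\mu$. Moreover, $\mathbb E(e\cdot x)^2\le1$ for every unit vector $e$.

Given $\alpha\in(0,1)$, fix $\tau\ge\sqrt{\log(100/\alpha)}$ such that $\Pr(|e\cdot x|>\tau)\le\alpha/100$ for every unit $e$. Our bounds are stated in terms of
$$Q:=\exp(\tau^2/\sigma^2).$$
We may take $Q=(100/\alpha)^2$ for the standard Gaussian, $Q=(2/\alpha)^{O(1/\sigma^2)}$ for $O(1)$-sub-Gaussian marginals, and $Q=\exp(O(\sigma^{-2}\log^2(2/\alpha)))$ for log-concave ones. The choice $\tau=10/\sqrt\alpha$ is always valid, so $Q$ never needs to depend on $d$.

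Our algorithms know $\sigma$ and $\tau$. They can draw $\mu$ and Gaussians, evaluate $\zeta$, and do real arithmetic at unit cost. For the standard Gaussian, $\mu=0$.

### 1.2. Main results

Throughout, $\beta:=Q^{-C_0}$ for an absolute constant $C_0$. We fix $\gamma,R>0$ and $\delta\in(0,1/2)$, and put $\ell:=\log(3+R/\gamma)$.

**Theorem 2** (Fair cover). *Under Assumption 1, for every metric $\zeta$ and every $v\in\mathbb R^d$, the set $\mathcal F_\beta\cap\mathcal B(v,R)$ is covered by $Q^{O(1)}\ell$ balls, each of which is $(\alpha,\gamma)$-fair.*

**Theorem 3** (Fair rounding). *Under Assumption 1, with probability $1-\delta$, Algorithm 1 returns a cover of $\mathcal F_\beta\cap\mathcal B(v,R)$ by $Q^{O(1)}\ell\log(\ell/\delta)$ balls that are $(\alpha,\gamma)$-fair and lie in $\mathcal B(v,5R)$. It evaluates the metric $Q^{O(1)}d\,\ell\log^2(d\ell/\delta)$ times, and its running time is at most $d$ times this bound.*

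*On the same event, the following holds for every closed set $S$ that meets $\mathcal F_\beta\cap\mathcal B(v,R)$. For some returned ball, any point of $S$ nearest to its center lies in the ball, and is therefore $(\alpha,\gamma)$-fair.*

For $S=\mathcal H_t$, the nearest-point map is hard thresholding followed by normalization. Thus the rounding step of Shen et al. (2022) is fair when applied at the right point. The same list serves integer scorecards and low-rank matrices.

Some relaxation of fairness is unavoidable. Let $A$ be the signed vertex-edge incidence matrix of a graph and $\zeta(x,x')=s\|A(x-x')\|_1$. Then $\mathcal F_0=\{sA^\top y:\|y\|_\infty\le1\}$, which contains a unit vector exactly when the maximum cut is at least $1/(4s^2)$.

Since rounding uses no labels, it can be appended to an ordinary active learner.

**Theorem 4** (Proper fair active learning). *Suppose that Assumption 1 holds and $D_X$ is isotropic log-concave. Let $\epsilon\in(0,1/2)$, and let $S\subseteq\mathcal H_t$ be a closed set with a nearest-point oracle. Suppose some $w^*\in S\cap\mathcal F_\beta$ has $\mathrm{err}_D(w^*)\le c_0\epsilon$, where $c_0>0$ is an absolute constant. Then, with probability $1-\delta$, one can find an $(\alpha,\gamma)$-fair $\hat w\in S$ with $\mathrm{err}_D(\hat w)\le\epsilon$. The running time is $\mathrm{poly}(d,Q,\frac1\epsilon,\log(3+\frac1\gamma),\log\frac1\delta)$, and the label complexity is $O(t\log^3\frac d{\epsilon\delta}\cdot\log\frac1\epsilon)$.*

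*Table 1. Comparison with the closest learners, for constant $\delta$.*

| Work | Output | Fair | Labels | Marginal |
|---|---|---|---|---|
| Zhang (2018) | in $\mathcal H_t$ | no | $t\log^3\frac d\epsilon\log\frac1\epsilon$ | log-concave |
| Yona & Rothblum (2018) | in a convex class | yes | polynomial in $\frac1\epsilon,\frac1\alpha$ | bounded |
| Shen et al. (2022) | possibly dense, norm $\le1$ | yes | $t\,\mathrm{polylog}(d,\frac1\epsilon,\frac1\alpha)$ | log-concave |
| Theorem 4 | in $S\subseteq\mathcal H_t$ | yes | $t\log^3\frac d\epsilon\log\frac1\epsilon$ | log-concave, Assumption 1 |

The next result shows that the form of the bound in Theorem 2 is forced, and that log-concavity alone does not give a dimension-free cover.

**Theorem 5** (Size of covers). *Let $\alpha$ be sufficiently small and $\gamma\le\alpha$. In each case below, there is a metric for which covering $\mathcal F_0\cap\mathcal B(0,1)$ requires the stated number of $(\alpha,\gamma)$-fair balls.*

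1. *For the standard Gaussian in $\mathbb R^2$: $\Omega(\alpha^{-1}\log(\alpha/\gamma))$.*
2. *For $\mu$ uniform on $[-1,1]^d$, any $\sigma\in(0,1/2]$ and a suitable $d$: $(1/\alpha)^{\Omega(1/\sigma^2)}$.*
3. *For $x$ uniform on $[-1,1]^d$ and $d\ge\log^4(1/\alpha)$: $d^{\Omega(\log(1/\alpha))}$.*

The earlier fair learners in Table 1 evaluate the metric on a matching of the sample, that is, on independent pairs. Each pair that we query also has law $D_X\times D_X$, but different pairs are correlated. The last theorem explains why. A *statistical query* of tolerance $\xi$ returns $\mathbb E\,\phi(x,x',\zeta(x,x'))$ within $\xi$, for a chosen function $\phi$ with values in $[-1,1]$.

**Theorem 6** (Independent pairs). *For each $\eta\in(0,1/2)$ there is $c_\eta>0$ such that the following holds for every $\alpha<c_\eta$ and all sufficiently large $d$. Let $x\sim N(0,I_d)$ and $y=\mathrm{sign}(x_1)$. There is a family of metrics, each admitting a perfectly fair unit vector of error $\eta$, on which finding an $(\alpha,1)$-fair unit vector with probability $1/2$ takes $e^{\Omega(\sqrt d)}$ statistical queries of tolerance $d^{-c_\eta\log(1/\alpha)}$.*

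### 1.3. Overview of our techniques

**1) Few scores are fragile.** Call a fair score *fragile* at scale $r$ if about an $\alpha$ fraction of its constraints are within about $r\tau$ of being tight. A score that is not fragile is the center of a fair ball of radius $r$. A fragile score is often a near-maximizer of $w\mapsto w\cdot(x-x')$ among fair scores, because $\zeta(x,x')$ bounds them all. We use the functional Santaló inequality to show that few well-separated vectors can be frequent near-maximizers. The bound involves neither the dimension nor the diameter, so it holds at every scale.

**2) Correlated pairs locate them.** Around a fragile center, we draw a random pair, perturb it many times, and average the perturbations whose constraints are nearly tight. For each fair score not too close to the center, the negative of this average points almost exactly at that score with probability $Q^{-O(1)}$. This halves the scale at the cost of polynomial branching. The first idea prevents the branching from compounding across scales.

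### 1.4. Roadmap

Section 2 reviews earlier work and Section 3 puts the problem in a normal form. Sections 4 and 5 give the algorithm and its analysis, and Section 6 concludes. The appendices prove the lemmas and the lower bounds.

## 2. Related Works

**Fairness and active learning.** Yona & Rothblum (2018) introduced approximate metric-fairness and proved that it generalizes. Zhang (2018) combined margin-based active learning with hard thresholding, and Shen et al. (2022) added a fairness constraint to that method. We know of no earlier polynomial-time guarantee for metric-fair rounding to an arbitrary class. Our proofs use Zhang's learner but none of the theorems of Shen et al.

**Covers and Gaussian processes.** Covering a body by simple pieces of a slightly larger one is an established route to approximate integer programming, with covers of size exponential in $d$ (Arya et al., 2023). De et al. (2024) approximate Gaussian suprema by a dimension-free number of terms, doubly exponential in the inverse accuracy. Links between small-ball probabilities and covering numbers go back to Kuelbs & Li (1993) and were made sharp by Mourtada (2026). Those results concern the full oscillation of a process, whereas we need a one-sided bound with arbitrary means. Ota (2026) bounds the diameter of the set of near-maximizers in terms of the expected supremum. Gaussian rotation appears in that work and in our Lemma 8, whose bound does not involve the expected supremum.

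**Queries versus samples.** Our branching step searches for halfspaces that nearly contain a given set. This is close to reliable learning, for which Diakonikolas, Ren & Zarifis (2024) proved a quasi-polynomial statistical query lower bound. Estimating gradients of a Gaussian-smoothed function by queries is an idea we take from Diakonikolas, Kane, Kontonis, Tzamos & Zarifis (2024). Theorem 6 uses the hidden-direction method of Diakonikolas, Kane & Stewart (2017) and the correlation argument of Feldman et al. (2017).

## 3. Preliminaries

Put $n=2d$, $a=\alpha/5$ and $\lambda=2\tau/\sigma$. Encode a pair by $Z=\sqrt2\,(x,x')/\sigma\in\mathbb R^n$. By Assumption 1, we can generate it as
$$Z=Y+G',\qquad Y=M+G,$$
where $M=\sqrt2(\mu,\mu')/\sigma$, the vectors $G,G'$ are standard Gaussian, and all three are independent. Splitting a unit vector $e\in\mathbb R^n$ into its two halves gives the first two of the following inequalities, and the choice of $\tau$ gives the third:
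$$\Pr(|e\cdot Z|>\lambda)\le a/8,\qquad \mathbb E(e\cdot Z)^2\le\lambda^2,\qquad e^{-\lambda^2/2}\le a/8.\tag{1}$$

Let $b(Z)=\zeta(x,x')/\sigma$. For $u\in\mathbb R^n$ and $s\in\mathbb R$, define
$$V(u,s):=\Pr(u\cdot Z>b(Z)+s),\qquad F:=\{u:V(u,0)\le\beta\},$$
and let $E_u:=\{z:u\cdot z>b(z)\}$. By (1),
$$V(u,s+\lambda r)\le V(c,s)+a/8\quad\text{for all }u\in\mathcal B(c,r).\tag{2}$$

The map $Jw=(w,-w)/\sqrt2$ is an isometric embedding. Exchanging $x$ and $x'$ shows that
$$f_\zeta(w;s)=2V(Jw,s/\sigma)\quad\text{for }s\ge0.\tag{3}$$
In particular, $J\mathcal F_\beta\subseteq F$. The preimage of $\mathcal B(c,r)$ under $J$ is either empty or the ball with center $J^\top c$ and squared radius $r^2-\|c-JJ^\top c\|^2$.

Call $\mathcal B(c,r)$ *certified* if either

- $V(c,-\lambda r)\le2a$, or
- $V(c,\lambda r)\le 2a$ and $2\lambda r\le\gamma/\sigma$.

By (2) and (3), the preimage of a certified ball is $(\alpha,\gamma)$-fair, since $2(2a+a/8)\le\alpha$. It therefore suffices to cover $F\cap\mathcal B(Jv,R)$ by certified balls.

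We use the following standard Gaussian facts.

**Lemma 7.** *If $\Pr(G\in E)\ge e^{-\theta^2/2}$ with $\theta\ge0$, then $\|\mathbb E[G\mid G\in E]\|\le\theta$, and $\Pr(G\in E+z)\ge e^{-(\theta+\|z\|)^2/2}$ for every $z$.*

*Proof.* Let $m$ be the conditional mean. Jensen's inequality gives $e^{\|m\|^2}\le\mathbb E[e^{m\cdot G}\mid G\in E]\le e^{\|m\|^2/2+\theta^2/2}$. It also gives $\Pr(G\in E+z)=e^{-\|z\|^2/2}\,\mathbb E[e^{-z\cdot G}\mathbf 1_E(G)]\ge e^{-\|z\|^2/2-\theta^2/2-z\cdot m}$. ∎

## 4. Main Algorithms

### 4.1. Hyper-parameter setting

We set
$$N=\lceil e^{2304\lambda^2}\rceil,\quad \nu=\frac a{2N},\quad K=2^{14},\quad q=e^{-K^2\lambda^2/2},\quad\beta=q^8.$$
Since $e^{\lambda^2}=Q^4$, this fixes $C_0$, and $N,1/\nu,1/q$ are all $Q^{O(1)}$. From (1) and $\lambda\ge4$ we get $\sqrt\beta\le\nu/16$ and $q\le\min\{a/8,1/K\}$.

Phase $j$ uses the radius $r_j=2^{1-j}R$. The last phase $j_{\max}$ is the least $j\ge0$ with $2\lambda r_j\le\gamma/\sigma$, so $j_{\max}=O(\tau\ell)$. Let $\delta_1=\delta/(2N(j_{\max}+1))$.

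Each quantity that we estimate is the mean of a scalar or vector whose coordinates have second moment at most $\lambda^2$. Coordinatewise median-of-means achieves Euclidean error $\xi$ with probability $1-\delta'$ from $O(n\lambda^2\xi^{-2}\log(n/\delta'))$ fresh samples.

### 4.2. Repairing and branching

The first routine is a perceptron-type iteration. It makes a center almost feasible without moving it away from any nearby point of $F$.

**Repair$(c,r)$.** Repeat the following at most $\lfloor64/\nu^2\rfloor+1$ times, and return $\bot$ if no iteration returns.

1. Estimate $V(c,\lambda r)$ within $\nu/4$. If the estimate is at most $3\nu/4$, return $c$.
2. Compute an estimate $\hat m$ of $m=\mathbb E[Z\,\mathbf 1\{c\cdot Z>b(Z)+\lambda r\}]$ within $\lambda\nu/8$. Set $c\leftarrow c-\frac{\nu r}{16\lambda}\hat m$.

The second routine splits a ball. Given $c$ and $r$, let $A=\{z:c\cdot z>b(z)-\lambda r\}$ and
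$$P(y)=\Pr(y+G'\in A),\qquad h(y)=\mathbb E[G'\,\mathbf 1_A(y+G')].$$

**Branch$(c,r)$.** Start with the list $\{c\}$, repeat the following $\lceil2q^{-2}\log(2q^{-2}/\delta_1)\rceil$ times, and return the list.

1. Draw $y$ from the law of $Y$. Compute estimates $\hat P,\hat h$ of $P(y),h(y)$ within $q/200$.
2. If $\hat P\ge q/2$, set $\hat e=-\hat h/(K\lambda\hat P)$ and add the points $c+\frac{ir}8\hat e$ for $i=1,\dots,8$.

### 4.3. Building the cover

**Algorithm 1 (Fair cover).** Set $\mathcal P_0=\{Jv\}$. For $j=0,\dots,j_{\max}$:

1. Apply Repair$(c,r_j/2)$ to each $c\in\mathcal P_j$ and discard the results equal to $\bot$. Let $\mathcal C_j$ be a maximal subset of the remaining results with pairwise distances at least $r_j/2$.
2. If $j=j_{\max}$, record $\mathcal B(c,r_j)$ for every $c\in\mathcal C_j$ and leave the loop.
3. For each $c\in\mathcal C_j$, estimate $V(c,-\lambda r_j)$ within $a/2$. If the estimate is at most $3a/2$, record $\mathcal B(c,r_j)$. Otherwise mark $c$ as fragile.
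4. Abort if at least $N$ centers are fragile. Otherwise let $\mathcal P_{j+1}$ be the union of Branch$(c,r_j)$ over the fragile centers.

Return the preimages under $J$ of the recorded balls, keeping only those that meet $\mathcal B(v,R)$.

## 5. Performance Guarantees

The main ingredient is an inequality for Gaussian processes with arbitrary means.

**Lemma 8** (Few near-maximizers). *Let $u_1,\dots,u_k\in\mathbb R^n$, with $k\ge2$, have pairwise distances at least $1$. Let $X_i(g)=u_i\cdot g+m_i$ with $m_i\in\mathbb R$. Then for every $\rho\ge0$,*
$$\sum_{i=1}^k\Pr\Big(X_i(G)\ge\max_jX_j(G)-\rho\Big)^2\le2\exp\big(8\rho\sqrt{\log k}\big).$$

It yields a bound on the number of fragile centers that is the same at every scale.

**Lemma 9** (Few fragile centers). *Let $T\subset\mathbb R^n$ have pairwise distances at least $r>0$. If every $c\in T$ satisfies $V(c,\lambda r)\le\nu$ and $V(c,-2\lambda r)\ge a$, then $|T|<N$.*

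The two routines have the following guarantees.

**Lemma 10** (Repair). *Suppose all estimates are accurate. Any point $c'$ returned by Repair$(c,r)$ satisfies $V(c',\lambda r)\le\nu$. If $F\cap\mathcal B(c,r)$ is nonempty, then a point is returned, and $F\cap\mathcal B(c,r)\subseteq\mathcal B(c',r)$.*

**Lemma 11** (Branch). *Suppose $V(c,-\lambda r)\ge a$. Outside an event of probability $\delta_1$, if all estimates are accurate, then every point of $F\cap\mathcal B(c,r)$ is within $r/4$ of a point returned by Branch$(c,r)$.*

Lemmas 8 and 9 are proved in Appendix A, and Lemmas 10 and 11 in Appendix B.

### 5.1. Proof of Theorem 2

For $u\in F\cap\mathcal B(Jv,R)$, let $j(u)$ be the least $j<j_{\max}$ with $V(u,-\lambda r_j)<a$, or $j_{\max}$ if there is none. Let $T_j$ be a maximal subset of $\{u:j(u)=j\}$ with pairwise distances greater than $r_j$. The balls $\mathcal B(c,r_j)$, for $c\in T_j$ and $0\le j\le j_{\max}$, cover $F\cap\mathcal B(Jv,R)$. They are certified by the first condition if $j<j_{\max}$, and by the second if $j=j_{\max}$.

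We have $|T_0|\le1$ because $r_0=2R$. For $j\ge1$, each $c\in T_j$ satisfies $V(c,-2\lambda r_j)=V(c,-\lambda r_{j-1})\ge a$ and $V(c,\lambda r_j)\le\beta\le\nu$. Lemma 9 gives $|T_j|<N$. The total is at most $1+Nj_{\max}=Q^{O(1)}\ell$. ∎

### 5.2. Proof of Theorem 3

The abort rule ensures that $|\mathcal P_j|\le Q^{O(1)}\log(\ell/\delta)$ in every phase. The numbers of estimates and of recorded balls are therefore at most $Q^{O(1)}\ell\log(\ell/\delta)$. Choose $\delta'$ so that all estimates are accurate with probability $1-\delta/2$. This gives the stated bounds on metric evaluations and time.

Branch is called at most $Nj_{\max}$ times, and an accurate estimate in Step 3 guarantees the hypothesis of Lemma 11. So with probability $1-\delta$, all estimates are accurate and the conclusion of Lemma 11 holds in every call. Assume this event.

By Lemma 10, the fragile centers of phase $j$ satisfy the hypotheses of Lemma 9 with $r=r_j/2$. Hence the algorithm does not abort. Balls recorded in Step 3 are certified by the first condition. Balls recorded in Step 2 are certified by the second, again by Lemma 10.

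We claim that at the start of phase $j$, every $u\in F\cap\mathcal B(Jv,R)$ lies in a recorded ball or within $r_j/2$ of $\mathcal P_j$. This holds for $j=0$. If $u$ is within $r_j/2$ of $\mathcal P_j$, then Lemma 10 and the maximality of $\mathcal C_j$ place it within $r_j$ of some $c\in\mathcal C_j$. Either $\mathcal B(c,r_j)$ is recorded, or Lemma 11 places $u$ within $r_j/4=r_{j+1}/2$ of $\mathcal P_{j+1}$. This proves the claim. In the last phase every ball is recorded, so we obtain a cover.

Each returned ball has radius at most $2R$ and meets $\mathcal B(v,R)$, so it lies in $\mathcal B(v,5R)$. Finally, if $w^*\in S$ lies in a returned ball, then a point of $S$ nearest to the center is no farther from it than $w^*$ is. ∎

### 5.3. Proof of Theorem 4

We use two published results for isotropic log-concave marginals.

- The disagreement probability of two homogeneous halfspaces is within absolute constant factors of their angle (Balcan & Long, 2013).
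- There is an absolute $c_1\in(0,1/2)$ such that, if a member of $\mathcal H_t$ has error at most $c_1\epsilon'$, a polynomial-time algorithm finds a unit vector of excess error at most $\epsilon'$ with probability $1-\delta/2$. It uses $O(t\log^3\frac d{\epsilon'\delta}\log\frac1{\epsilon'})$ labels (Zhang, 2018, Theorem 1 and its proof).

Take $\epsilon'$ to be a small constant multiple of $\epsilon$, and $c_0=c_1\epsilon'/\epsilon$. The learner's output $v$ has error at most $2\epsilon'$, so $\|v-w^*\|\le R$ for a known $R=O(\epsilon')$. Run Algorithm 1 with failure probability $\delta/2$, round every center to $S$, and return a rounded point $\hat w$ that lies in its own ball. By Theorem 3, such a point exists, is $(\alpha,\gamma)$-fair, and satisfies $\|\hat w-w^*\|\le6R$. Hence $\mathrm{err}_D(\hat w)\le c_0\epsilon+O(R)\le\epsilon$. ∎

**Remark 12** (Removing the slack). Let $\kappa\in(0,1)$ and $\gamma=\alpha\sigma\kappa$. Then $(1-\kappa)\hat w$ has the same support and predictions as $\hat w$, and is $(2\alpha,0)$-fair. Indeed, write $\Delta=x-x'$. If $(1-\kappa)|\hat w\cdot\Delta|>\zeta$ and $|\hat w\cdot\Delta|\le\zeta+\gamma$, then $|\hat w\cdot\Delta|<\alpha\sigma$. This has probability at most $\alpha$, since the density of $\hat w\cdot\Delta$ is at most $1/(2\sigma)$. The running time is polynomial in $\log(1/\kappa)$.

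## 6. Conclusion and Future Works

Under Gaussian data, metric-fair rounding to any class reduces to polynomially many ordinary roundings. The covering argument uses only the normal form of Section 3. It therefore applies to any system $u\cdot Z\le b(Z)$ with Gaussian coefficients and arbitrary right-hand sides.

Three limitations remain. First, our exponents are very large, so the algorithm establishes polynomial solvability and is not yet practical. Second, the target may violate only a $Q^{-C_0}$ fraction of pairs, and we do not treat targets whose fairness error is comparable to $\alpha$. Third, for non-Gaussian marginals the algorithm needs samples of $\mu$, although Theorem 2 needs no such access.

## A. Counting Fragile Centers

We use the functional Santaló inequality (Ball, 1986; Artstein-Avidan et al., 2004). If $\Psi:\mathbb R^n\to\mathbb R$ is even and convex with $\int e^{-\Psi}<\infty$, and $\Psi^*(y)=\sup_w\{y\cdot w-\Psi(w)\}$, then
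$$\int e^{-\Psi}\int e^{-\Psi^*}\le(2\pi)^n.\tag{4}$$

### A.1. Proof of Lemma 8

Let $H=\max_iX_i$ and $\theta=4\sqrt{\log k}$, and put $a_i=\mathbb E\,e^{\theta(X_i(G)-H(G))}$. The $i$-th probability in the lemma is at most $e^{\theta\rho}a_i$. It therefore suffices to show that $\sum_ia_i^2\le2$.

Write two independent copies of $G$ as $(U\pm W)/\sqrt2$, where $U,W$ are independent standard Gaussians. Then
$$a_i^2=\mathbb E_U\big[e^{2\theta l_i}\,\mathbb E_We^{-\psi(W)}\big],\tag{5}$$
where
$$l_i=X_i(U/\sqrt2),\qquad\psi(w)=\theta H\Big(\frac{U+w}{\sqrt2}\Big)+\theta H\Big(\frac{U-w}{\sqrt2}\Big).$$

Fix $U$. The function $\psi$ is even and convex. Let $i^*$ maximize $l_i$, and put $y_i=\theta(u_i-u_{i^*})/\sqrt2$. Using index $i$ in the first maximum and $i^*$ in the second gives
$$\psi(w)\ge\theta(l_i+l_{i^*})+y_i\cdot w\ge2\theta l_i+y_i\cdot w.$$
Hence $\Psi(w)=\psi(w)+\|w\|^2/2$ satisfies $\Psi^*(y)\le\|y-y_i\|^2/2-2\theta l_i$ for every $i$.

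The points $y_i$ have pairwise distances at least $\theta/\sqrt2$. By a union bound, $y_i+G$ leaves the Voronoi cell of $y_i$ with probability at most $\frac k2e^{-\theta^2/16}=\frac12$. Integrating the $i$-th bound over the $i$-th cell, we obtain
$$(2\pi)^{-n/2}\int e^{-\Psi^*}\ge\frac12\sum_ie^{2\theta l_i}.$$
Since $(2\pi)^{-n/2}\int e^{-\Psi}=\mathbb E_We^{-\psi(W)}$, inequality (4) gives $\sum_ie^{2\theta l_i}\,\mathbb E_We^{-\psi(W)}\le2$. Averaging over $U$ and using (5) finishes the proof. ∎

### A.2. Proof of Lemma 9

Suppose the claim fails, and pass to a subset with $|T|=N$. Outside an event of probability $N\nu=a/2$, every $c'\in T$ has $c'\cdot Z\le b(Z)+\lambda r$. Thus each $c\in T$ satisfies
$$\Pr\Big(c\cdot Z\ge\max_{c'\in T}c'\cdot Z-3\lambda r\Big)\ge a/2.$$
Condition on $M+G'$ and apply Lemma 8 to the vectors $c/r$ with $\rho=3\lambda$. Removing the conditioning by Jensen's inequality gives
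$$Na^2/4\le2e^{24\lambda\sqrt{\log N}}\le2\sqrt N,$$
where the last step uses $\sqrt{\log N}\ge48\lambda$. By (1), $\sqrt N\le8/a^2\le e^{\lambda^2}$, which contradicts the choice of $N$. ∎

## B. Analysis of the Routines

### B.1. Proof of Lemma 10

The first assertion follows from the stopping rule. For the second, consider an update at the current point $c$, and let $u\in F$ satisfy $\|c-u\|\le r$. The set $E=\{z:c\cdot z>b(z)+\lambda r\}$ has probability at least $\nu/2$. On $E\setminus E_u$ we have $(c-u)\cdot z>\lambda r$. Bounding the contribution of $E\cap E_u$ by Cauchy–Schwarz and (1), we get
$$(c-u)\cdot m\ge\lambda r(\nu/2-\beta)-\lambda r\sqrt\beta\ge3\lambda r\nu/8.$$
Also $\|m\|\le\lambda$ by (1). Hence $(c-u)\cdot\hat m\ge\lambda r\nu/4$ and $\|\hat m\|\le2\lambda$. The update lowers $\|c-u\|^2$ by at least
$$2\cdot\frac{\nu r}{16\lambda}\cdot\frac{\lambda r\nu}4-\Big(\frac{\nu r}{16\lambda}\Big)^2\cdot4\lambda^2=\frac{r^2\nu^2}{64}.$$
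So every such $u$ stays within distance $r$. If one exists, there are at most $64/\nu^2$ updates, and a point is returned. ∎

### B.2. Proof of Lemma 11

Points within $r/4$ of $c$ are covered by $c$ itself. Let $\mathcal U$ be the set of directions $e=(u-c)/\|u-c\|$ with $u\in F$ and $r/4<\|u-c\|\le r$. For such a $u$ and every $z\in A\setminus E_u$, we have $(u-c)\cdot z<\lambda r$. Therefore
$$e\cdot z\le4\lambda\quad\text{on }A\setminus E_u.\tag{6}$$
When $P(y)>0$, put $e^*(y)=-h(y)/(K\lambda P(y))$. Say that $y$ *finds* $e$ if $P(y)\ge q$ and $\|e^*(y)-e\|\le1/32$. By Lemma 7, $P(y)\ge q$ implies $\|e^*(y)\|\le1$.

**Step 1: each $e\in\mathcal U$ is found with probability at least $q^2/2$.** Let
$$B=\{y:P(y)\ge a/2,\ |e\cdot y|\le\lambda\}.$$
Since $\mathbb EP(Y)\ge a$, we have $\Pr(P(Y)\ge a/2)\ge a/2$. By the symmetry of $G'$ and (1), $\Pr(|e\cdot Y|>\lambda)\le2\Pr(|e\cdot Z|>\lambda)\le a/4$. Thus $\Pr(Y\in B)\ge a/4$.

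It follows that, with probability at least $a/8$ over $M$, we have $\Pr(Y\in B\mid M)\ge a/8\ge e^{-\lambda^2/2}$. Put $s=(K-1)\lambda$. Lemma 7 gives
$$\Pr(Y\in B+se)\ge(a/8)\,q\ge q^2.$$
By Markov's inequality, $\Pr(y+G'\in E_u)\le\sqrt\beta$ for all $y$ outside a set of $Y$-probability at most $\sqrt\beta\le q^2/2$. It remains to show that every $y\in B+se$ outside this set finds $e$.

For such a $y$, Lemma 7 and $P(y-se)\ge a/2$ give $P(y)\ge q$. Also $e\cdot y\ge s-\lambda$. So by (6), $e\cdot G'+s-5\lambda\le0$ whenever $y+G'\in A\setminus E_u$. Consequently,
$$\begin{aligned}e\cdot h(y)+(s-5\lambda)P(y)&\le\mathbb E\big[(|e\cdot G'|+s)\,\mathbf 1_{E_u}(y+G')\big]\\&\le\beta^{1/4}+s\beta^{1/2}\le K\lambda q^2\le\lambda P(y).\end{aligned}$$
This says that $e\cdot e^*(y)\ge1-7/K$. Hence $\|e^*(y)-e\|^2\le14/K<2^{-10}$, as required.

**Step 2: all directions at once.** No $y$ finds two directions that are more than $1/16$ apart. By Step 1, a maximal subset of $\mathcal U$ with pairwise distances greater than $1/16$ has at most $2/q^2$ members. By a union bound, Branch finds all of them with probability at least $1-\delta_1$.

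When $P(y)\ge q$, accurate estimates give $\hat P\ge q/2$ and $\|\hat e-e^*(y)\|\le(1+K\lambda)/(100K\lambda)\le1/32$. Thus every $e\in\mathcal U$ is within $1/16+1/32+1/32=1/8$ of some $\hat e$. Choose $i\in\{1,\dots,8\}$ with $ir/8$ within $r/8$ of $\|u-c\|$. Then $\|u-c-\frac{ir}8\hat e\|\le r/4$. ∎

## C. Lower Bounds

Throughout this appendix, $\Delta=x-x'$ and $L=\log(1/\alpha)$.

### C.1. Proof of Theorem 5

**Part 1.** Let $\zeta=|\Delta_1|$, so that $(1-s,0)$ is perfectly fair for $s\in(0,1]$. Suppose a fair ball of radius $r\ge\gamma$ contains this point. The ball then contains a $w$ with $|w_2|\ge r$ and $|w_1|\ge1-s-r$. This $w$ has $|w\cdot\Delta|>\zeta+\gamma$ whenever
$$w_1w_2\Delta_1\Delta_2\ge0,\qquad|\Delta_2|\ge2,\qquad|\Delta_1|<r/(s+r).$$
This event has probability $\Omega(r/(s+r))$, so $r\le C\alpha s$ for an absolute $C\ge1$. If $s\ge\gamma/\alpha$, the same bound also holds when $r<\gamma$. The points with $s=(1+3C\alpha)^{-i}\in[\gamma/\alpha,1]$ therefore lie in distinct balls, and there are $\Omega(\alpha^{-1}\log(\alpha/\gamma))$ of them.

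**Parts 2 and 3.** Let $\zeta=\|\Delta\|_\infty$, so that the $\ell_1$ unit ball is perfectly fair. We treat Part 3 as the case $\sigma=0$. Put $k=\lfloor L/4\rfloor$ and assume $d\ge k\ge2$. Let $e$ have entries $k^{-1/2}$ in its first $k$ coordinates and zeros elsewhere.

With probability $8^{-k}\ge\alpha^{0.52}$, we have $\mu_i-\mu_i'\ge1$ for all $i\le k$. Independently, with probability at least $3/8$, we have $e\cdot(g-g')\ge0$ and $\|g-g'\|_\infty\le4\sqrt{\log d}$. So with probability greater than $2\alpha$,
$$e\cdot\Delta\ge\sqrt k\quad\text{and}\quad\zeta+\gamma\le3+4\sigma\sqrt{\log d}.$$
A ball $\mathcal B(c,r)$ contains $c\pm re$, and $\max_\pm|(c\pm re)\cdot\Delta|\ge r|e\cdot\Delta|$. Hence every fair ball has
$$r\le\big(3+4\sigma\sqrt{\log d}\big)/\sqrt k.\tag{7}$$

For Part 2, take $d=\lceil e^{L/(400\sigma^2)}\rceil$. For small $\alpha$ we have $d\ge k$, and (7) gives $r\le1/2$. The $d$ standard basis vectors then lie in distinct balls.

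For Part 3, put $m=\lfloor k/40\rfloor$. Greedy selection gives at least $\binom dm/(2^md^{m/2})\ge d^{m/4}$ sets $I\subseteq[d]$ of size $m$ whose pairwise intersections have size at most $m/2$. The perfectly fair vectors $\mathbf 1_I/m$ have pairwise distances at least $m^{-1/2}>6/\sqrt k$. By (7), they lie in distinct balls. ∎

### C.2. Proof of Theorem 6

**A moment-matching set.** Let $k$ be even, $H=4\sqrt k$ and $p=e^{-10k}$. We first find a Borel set $E\subseteq[-H,H]$ such that $\mathbf 1_E-p$ is orthogonal under $N(0,1)$ to all polynomials of degree at most $k$.

The $k$-point Gauss–Hermite distribution matches the first $2k-1$ Gaussian moments. Its atoms are the zeros of $He_k$, which lie in $[-2\sqrt k,2\sqrt k]$. The identity $He_k''(0)=-kHe_k(0)$ shows that the inverse squares of the positive zeros sum to $k/2$. So every atom has absolute value at least $k^{-1/2}$.

Let $X\in\mathbb R^3$ have independent coordinates with this law, and let $\Theta$ be an independent uniform unit vector. Conditioning on $\Theta$ shows that $\Theta\cdot X$ matches the first $k$ Gaussian moments. Conditionally on $X$, it is uniform on $[-\|X\|,\|X\|]$. Its density is therefore at most $\sqrt k$ and is supported on $[-H,H]$, so $p$ times this density is at most the Gaussian density. By Lyapunov's convexity theorem, a $[0,1]$-valued function on an atomless space can be replaced by an indicator while preserving finitely many integrals. Applied on $[-H,H]$ to $p$ times the ratio of the two densities, this gives $E$.

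**The metrics.** Random selection gives a set $\mathcal V$ of $e^{\Omega(\sqrt d)}$ unit vectors orthogonal to $e_1$, with $|v\cdot v'|\le d^{-1/4}$ for distinct members. Put $\theta=\pi\eta$. For $v\in\mathcal V$, let $\chi_v(x)=\mathbf 1_E(v\cdot x)$. Let $\psi_v(x)=H$ if $\chi_v(x)=1$, and $\psi_v(x)=H+\|x\|$ otherwise. Define the metric
$$\zeta_v(x,x')=\cos\theta\,|\Delta_1|+\psi_v(x)+\psi_v(x')\qquad(x\ne x').$$
Since $\psi_v(x)\ge|v\cdot x|$, the unit vector $\cos\theta\,e_1+\sin\theta\,v$ is perfectly fair. Its error is $\theta/\pi=\eta$.

**Fair unit vectors reveal $v$.** Write a unit vector as $w=(w\cdot v)v+\omega u$, with $u\perp v$ a unit vector, and suppose $\omega\ge(1+\cos\theta)/2$. Let $e'=e_1-(e_1\cdot u)u$ and $\Lambda=(8H+6)/(1-\cos\theta)$. The three events
$$\chi_v(x)=\chi_v(x')=1,\qquad u\cdot\Delta\ge\Lambda,\qquad|e'\cdot\Delta|\le1$$
are independent, and they hold together with probability at least $e^{-C_\eta k}$ for a constant $C_\eta$. When they do,
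$$w\cdot\Delta-\zeta_v\ge(1-\cos\theta)\Lambda/2-4H-1>1.$$

Take the largest even $k$ with $e^{-C_\eta k}>\alpha$, so that $k=\Omega_\eta(L)$. Then every $(\alpha,1)$-fair unit vector has $|w\cdot v|\ge\kappa$, where $\kappa^2=1-(1+\cos\theta)^2/4$. If a fixed $w$ satisfies this inequality for $m$ members of $\mathcal V$, summing them with the appropriate signs gives $m^2\kappa^2\le m+m^2d^{-1/4}$. Hence $m\le2/\kappa^2$ for large $d$.

**Queries do not reveal $v$.** The value $\zeta_v(x,x')$ is a fixed function of $(x,\chi_v(x),x',\chi_v(x'))$, so we may allow all bounded queries on this tuple. Let $P_v$ be its law. Let $P_0$ be the law in which both bits are replaced by independent Bernoulli$(p)$ variables, and put $L_v=dP_v/dP_0-1$. Direct computation gives
$$\mathbb E_{P_0}[L_vL_{v'}]=\Big(1+\frac{\mathrm{Cov}(\chi_v,\chi_{v'})}{p(1-p)}\Big)^2-1.$$
This equals $3$ when $v=v'$. Otherwise, the Hermite expansion of $\mathbf 1_E-p$ gives $|\mathrm{Cov}(\chi_v,\chi_{v'})|\le p(1-p)|v\cdot v'|^k$. The expression is then at most $3\xi$ in absolute value, where $\xi=d^{-k/4}$.

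Suppose a query has $\mathbb E_{P_v}\phi-\mathbb E_{P_0}\phi>\sqrt{6\xi}$ for $m$ members of $\mathcal V$. Cauchy–Schwarz applied to the sum of their $L_v$ gives $6\xi m^2\le3m+3\xi m^2$, so $m\le1/\xi$. The same holds with the opposite sign. Thus $\mathbb E_{P_0}\phi$ is a valid answer at tolerance $\sqrt{6\xi}$ for all but $2/\xi$ members.

Let the oracle give this answer whenever it is valid, and fix the coins of an algorithm that makes $T$ queries. For all but $2T/\xi$ members of $\mathcal V$, the algorithm sees the same transcript and returns the same vector. That vector is fair for at most $2/\kappa^2$ of them. Averaging over the coins and over $v$, success probability $1/2$ requires
$$2T/\xi+2/\kappa^2\ge|\mathcal V|/2.$$
Hence $T=e^{\Omega(\sqrt d)}$. Finally, $\sqrt{6\xi}\le d^{-c_\eta L}$ for a suitable $c_\eta>0$ and all large $d$. ∎
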